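# Nested Web Links Selection Problem: The Minimax Regret at Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A website selects links on its homepage, and again on every page that those links lead to. Cai, Chen, Huang and Lui proposed this $n$-level version of their constrained bandit model, but analysed only a single page. We ask what each further level costs. Suppose that there are $d=n-1$ layers of selection, each page shows $L$ of $K\ge 2L$ links, and the feedback is stationary. For fixed $d$ and large $T$, we prove that the minimax regret is, up to logarithmic factors,
$$\sqrt T\,\max_{1\le i\le d}\,(K/L)^{1-2^{-i}}L^{i}\,(K^{1/2}L^{1/4})^{d-i}.$$
For 3-level feedback this is $\max\{KL^{3/4},K^{3/4}L^{5/4}\}\sqrt T$, whereas the general semi-bandit bound gives $KL\sqrt T$. Our algorithm also handles an attractiveness threshold on every page, with violation of the same order, provided that the thresholds can be met with a constant margin.

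## I. Introduction

Visitors to an online shop move from the homepage to a department, then to a category, and finally to a product. Every page on this route has few slots and many candidate links. The worth of a link therefore depends on how well the pages behind it are filled.

Cai et al. [1] modelled one such page as a constrained bandit. The page shows $L$ of $K$ links and seeks a high compound revenue, while its total click-through rate (CTR) must stay above a threshold. They also described an $n$-level model in which each target page solves the same problem again. Their bounds, and the later $\tilde O(\sqrt T)$ bounds for stationary feedback [2], concern one page.

What does nesting cost? With $d$ layers and no thresholds, one can treat the $K^d$ final pages as arms, of which $L^d$ are played. The semi-bandit bound of [3] then gives regret $\tilde O((KL)^{d/2}\sqrt T)$. In the other direction, placing the one-page lower bound [4] on the homepage gives $\Omega(L^{d-1}\sqrt{KLT})$. We show that neither is tight in general. The correct coefficient of $\sqrt T$ is
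$$\Phi=\max_{1\le i\le d}\,(K/L)^{1-2^{-i}}L^{i}\,(K^{1/2}L^{1/4})^{d-i}. \tag{1}$$
For $d=2$ and $L=\sqrt K$, the earlier coefficients are $K^{3/2}$ and $K^{5/4}$, while $\Phi=K^{11/8}$.

The reason is that a parent page needs only the *optimal value* of each candidate page. This value can be estimated by examining a random sample of links closely, well before an equally accurate selection is known. However, the estimate is made on a live page, which loses revenue in the meantime. That loss determines the rate.

**Contributions:** (i) We design an algorithm, **NestVal**, whose regret and violation are $\tilde O(\Phi\sqrt T)$ (Sec. III-A and III-B). (ii) We prove a regret lower bound of $\Omega(\Phi\sqrt T)$ (Sec. III-C). (iii) We show that the rate has $d$ regimes and improves on the semi-bandit coefficient by a factor of at least $\min\{L,K/L\}^{(d-1)/4}$ (Sec. IV).

## II. Model

This section formulates the nested problem and expresses $\Phi$ through a recursion. Throughout, $A=K/L\ge2$, and $\lesssim$ hides factors that depend only on $d$.

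### A. Bandit Formulation ($n$-level Feedback)

The pages form a complete $K$-ary tree of height $d=n-1\ge 1$, rooted at the homepage $o$. Leaves have height $0$, and the other pages are called *inner*. We identify a page $u\ne o$ with the link leading to it. Each link has an unknown CTR $a_u$, and each leaf has an unknown mean revenue $b_u$.

In each of $T$ rounds the learner chooses a *layout*: it shows $L$ children of $o$, then $L$ children of each shown inner page. As in [1], feedback arrives for everything shown. Each shown link gives a sample with mean $a_u$, and each shown leaf gives a further sample with mean $b_u$. All samples are independent and lie in $[0,1]$. As in [2], their laws do not change over time.

Let $\pi_v$ be the product of the CTRs on the path from $o$ to $v$, with $\pi_o=1$. The compound revenue of a layout is the sum of $\pi_ub_u$ over its leaves.

Let $\mathcal P=\{x\in[0,1]^K:\mathbf 1^\top x=L\}$. At an inner page $v$, vectors are indexed by the children of $v$. The page has a known threshold $h_v\ge0$. We assume a known *margin* $\rho\in(0,1]$: whenever $h_v>0$, some $x\in\mathcal P$ has $a^\top x\ge h_v+\rho L$. Without thresholds we may take $\rho=1$.

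Set $V_u=b_u$ at leaves, and recursively define
$$w_u=a_uV_u,\qquad V_v=\max\{w^\top x/L:\ x\in\mathcal P,\ a^\top x\ge h_v\}. \tag{2}$$
All these values lie in $[0,1]$. The best randomized layout that meets every threshold earns $L^dV_o$. Hence we define
$$\mathrm{Reg}(T)=TL^dV_o-\mathbb E\sum_{t=1}^T\ \sum_{\text{leaves }u\text{ shown at }t}\pi_ub_u.$$
Let $k(v)$ be the height of $v$, and let $I_v^t$ be its shown children at time $t$. The violation is
$$\mathrm{Vio}(T)=\mathbb E\sum_{v\text{ inner}}\pi_vL^{k(v)-1}\Big[\sum_{t:\,v\text{ shown}}\Big(h_v-\sum_{u\in I_v^t}a_u\Big)\Big]_+ .$$
The weight $\pi_vL^{k(v)-1}$ is the largest revenue that one link on $v$ could carry, so regret and violation have the same units. For $d=1$ this is the violation of [1], applied to the sets actually shown.

### B. A Recursion for the Rate

Put $G_0=1$, $C_0=0$, and
$$G_k=\max\Big\{\sqrt{AG_{k-1}},\ \frac{AG_{k-1}}{\sqrt L}\Big\},\qquad C_k=\sqrt{AG_{k-1}}. \tag{3}$$
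Also put
$$S=\max\{1,\sqrt K/L\},\qquad D_k=G_k/S^k,\qquad \varphi_k=\frac{D_k^2}{AD_{k-1}^2}.$$
Informally, estimating a value at height $k$ to accuracy $\epsilon$ will take $S^{2k}/\epsilon^2$ rounds and lose $G_k/\epsilon$ in normalized revenue.

**Lemma 1.** *The sequence $G_k$ is nondecreasing, and $\Phi=L^dC_d$. For $k\ge1$,*
$$\max\Big\{\frac{S^{k-1}}{D_{k-1}},\ \frac{K}{L^2S^2},\ \frac1A\Big\}\le\varphi_k\le1. \tag{4}$$

*Proof.* If $A\ge\sqrt L$, the second term of the maximum in (3) is at least $G_{k-1}$. Otherwise, induction gives $G_k\le A$, so the first term is at least $G_{k-1}$.

The second term is at least the first exactly when $AG_{k-1}\ge L$. Thus the recursion uses the first term some number $j$ of times and the second thereafter. Both maps are increasing, so no other $j$ gives more. Therefore
$$G_k=\max_{0\le j\le k}A^{1-2^{-j}}(A/\sqrt L)^{k-j}.$$
Taking $k=d-1$ and $i=j+1$ gives $\Phi=L^dC_d$.

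If $K\ge L^2$, then $S^2=A/L$, $G_k=(A/\sqrt L)^k$, $D_k=A^{k/2}$ and $\varphi_k=1$. If $K<L^2$, then $S=1$, $D_k=G_k$ and $\varphi_k=\max\{1/G_{k-1},K/L^2\}$. In both cases (4) follows, using $D_k\ge D_{k-1}$. ∎

## III. Algorithm & Analysis

We describe NestVal, bound its regret and violation, and then prove the matching lower bound.

### A. Nested Bandit Algorithm

Let $\lambda=2/\rho$. At an inner page we use the penalized objective
$$F_v(x)=\frac1L\big(w^\top x-\lambda[h_v-a^\top x]_+\big).$$
Let $\Lambda=c_d\ln(KT)$, where $c_d$ is a sufficiently large constant depending only on $d$. Put $e_k=\Lambda^{3k+1}S^k$. The algorithm has two building blocks.

*Centers.* The center of a nonempty polytope $\mathcal X\subseteq\mathcal P$ is the point $x\in\mathcal X$ maximizing $\sum_u\ln x_u$. Coordinates that vanish on all of $\mathcal X$ are omitted, here and whenever we divide by $x_u$. First-order optimality gives
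$$\sum_u y_u/x_u\le K\qquad\text{for all }y\in\mathcal X. \tag{5}$$

*Stages.* Stage$(x,m)$ fills a page for $m$ rounds. Choose integers $m_u\in\{\lfloor mx_u\rfloor,\lceil mx_u\rceil\}$ with sum $Lm$. List $m_u$ consecutive copies of each child $u$, and assign entry $i$ of the list to round $i\bmod m$. Since $m_u\le m$, each round receives $L$ distinct links.

A call at a page advances only in rounds in which that page is shown, and it uses only its own samples. Calls at different children run in parallel, while calls at the same child run in sequence. Below, $k$ is the height of the first argument, and $\operatorname{clip}$ is projection onto $[0,1]$.

---

**Algorithm 1: NestVal.** Run Play$(o,T)$.

**Play$(v,m)$** uses $m$ rounds. At a leaf there is nothing to decide. Otherwise:

1. Set $\mathcal X=$ Explore$(v,\ mS^{k-1}/D_{k-1})$. Let $m'$ rounds remain.
2. Take a vertex $y$ of $\mathcal X$. Run Stage$(y,m')$, with Play$(u,m_u)$ at each child.

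**Explore$(v,\tau)$** uses at most $\tau$ rounds. Put $\mathcal X_0=\mathcal P$ and $\eta_j=2\lambda e_{k-1}\sqrt{2A/2^j}$. For $j=0,1,\dots$, while $2^{j+1}-1\le\tau$:

1. Let $x$ be the center of $\mathcal X_j$. Run Stage$(x,2^j)$, with Probe$(u,m_u)$ at each child.
2. Let $\underline F$ be $F_v$ with the probe outputs in place of $(a,w)$. Set
$$\mathcal X_{j+1}=\{x\in\mathcal P:\ \underline F(x)\ge\max\nolimits_{\mathcal P}\underline F-\eta_{j+1}\}.$$

Return the last set.

**Probe$(u,m)$** uses $m$ rounds. Put $\varepsilon=e_k/\sqrt{m+1}$. If $m=0$, return $(0,0)$. Otherwise:

1. Let $\hat a$ be the mean of the $m$ CTR samples of $u$. At a leaf, let $\hat V$ be the mean revenue sample. At an inner page, obtain $\hat V=$ Value$(u,m)$ during the same rounds.
2. Return $\underline a=\operatorname{clip}(\hat a-\varepsilon/4)$ and $\underline w=\underline a\cdot\operatorname{clip}(\hat V-\lambda\varepsilon/4)$.

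**Value$(v,m)$** uses $m$ rounds.

1. Set $\mathcal X=$ Explore$(v,\varphi_km/2)$. Let $m'\ge m/2$ rounds remain. Let $x$ be the center of $\mathcal X$, and put $\bar y_u=\max_{y\in\mathcal X}y_u$ and $s_{u,r}=\varphi_kx_u2^r$.
2. Let $R_u$ be the largest integer $r\ge1$ with $s_{u,r}\le\bar y_u$ and $2^r\le Kx_u$, or $0$ if there is none. Independently draw $r_u\in\{0,\dots,R_u\}$ with $\Pr(r_u\ge r)=2^{-r}$ for $0\le r\le R_u$. Put $z_u=s_{u,r_u}$.
3. Take a vertex $y$ of $\{y\in\mathcal X:y\ge z/\Lambda\}$. If this set is empty, *abort*: finish with arbitrary layouts and return $0$.
4. Run Stage$(y,m')$. At child $u$, run Probe$(u,\lfloor ms_{u,r}/(4\Lambda)\rfloor)$ for $r=0,\dots,r_u$. Spend its leftover rounds on one more probe, and discard that output.
5. Let $\underline a_{u,r},\underline w_{u,r}$ be the maxima of the respective outputs of probes $0,\dots,r$. Define
$$Y_{u,r}(\theta,q)=[\underline w_{u,r}+\theta\underline a_{u,r}-q]_+,\qquad \hat Y_u=Y_{u,0}+\sum_{r=1}^{r_u}2^r(Y_{u,r}-Y_{u,r-1}).$$
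6. Return
$$\hat V=\min_{0\le\theta\le\lambda,\ 0\le q\le2\lambda}\Big\{q-\frac{\theta h_v}L+\frac1L\sum_u\hat Y_u(\theta,q)\Big\}. \tag{6}$$

---

Probes $0,\dots,r_u$ in step 4 fit into the stage, because their total length is an integer no larger than $mz_u/(2\Lambda)\le m'y_u$.

The function $\underline F$ is the minimum of two affine functions. So every polytope above is a box cut by one equation and at most two inequalities. At a vertex, at most three coordinates are strictly inside their ranges, and at most $L$ equal $1$. Hence *all but $4L$ coordinates of a vertex are at their lower bounds*.

### B. Regret and Violation Analysis

**Theorem 1.** *For all $K\ge2L$ and $T\ge1$, NestVal satisfies*
$$\mathrm{Reg}(T)\lesssim\rho^{-1}\Phi\sqrt T\,\ln^{3d}(KT),\qquad \mathrm{Vio}(T)\lesssim\Phi\sqrt T\,\ln^{3d}(KT).$$

We first combine regret and violation into one quantity. Consider $m$ rounds in which $v$ is shown. Suppose that $m_u$ of them show child $u$, and let $\bar x_u=m_u/m$. The *loss* on these rounds is
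$$\ell_v=m\big(V_v-F_v(\bar x)\big)+\frac1L\sum_ua_u\ell_u, \tag{7}$$
where $\ell_u$ is taken over those $m_u$ rounds. The loss is zero at leaves and when $m=0$. We call the first term of (7) the *local loss*.

**Lemma 2.** *We have $\max_{\mathcal P}F_v=V_v$. At height $k$, the loss lies in $[0,2k\lambda m]$ and is subadditive over disjoint sets of rounds. Over all $T$ rounds,*
$$\mathrm{Reg}(T)\le L^d\,\mathbb E\ell_o,\qquad \mathrm{Vio}(T)\le\rho L^d\,\mathbb E\ell_o.$$

*Proof.* Suppose that $s=h_v-a^\top x>0$. Mix $x$ with a vector of margin $\rho L$, giving the latter weight $s/(s+\rho L)$. The mixture is feasible in (2), and $w^\top x/L$ drops by at most $s/(\rho L)$. Thus $F_v\le V_v$, even with $1/\rho$ in place of $\lambda$. Equality holds at a solution of (2). The range and subadditivity follow by induction, since $F_v$ is concave and at least $-\lambda$.

Unrolling (7) with $w_u=a_uV_u$ gives $L^d\mathbb E\ell_o=\mathrm{Reg}+\lambda\mathrm{Vio}$. The same identity with $1/\rho$ in place of $\lambda$ gives $\mathrm{Reg}+\mathrm{Vio}/\rho\ge0$. Both bounds follow. ∎

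In a stage, $\sum_u|m_u-mx_u|\le\min\{K,2Lm\}\le\sqrt{2KLm}$. Also, $F_v$ is $(2\lambda/L)$-Lipschitz in the $\ell_1$ norm. So the local loss of Stage$(x,m)$ is at most
$$m\big(V_v-F_v(x)\big)+3\lambda\sqrt{Am}. \tag{8}$$

Call a probe *accurate* if $0\le a_u-\underline a\le\varepsilon$ and $0\le w_u-\underline w\le\lambda\varepsilon$. At the page under discussion, let $x^*$ be an optimal vertex of (2). It has at most $4L$ nonzero coordinates.

**Lemma 3.** *If the probes made by Explore$(v,\tau)$ are accurate, then $x^*\in\mathcal X_j$ and $V_v-F_v\le2\eta_j$ on $\mathcal X_j$, for every $j$. On the returned set, $V_v-F_v\le8\lambda e_{k-1}\sqrt{A/\tau}$.*

*Proof.* For $j=0$, use $V_v-F_v\le2\lambda$. Suppose that $x^*\in\mathcal X_j$, and let $x$ be the center. Accuracy gives $\underline F\le F_v$. Since $m_u+1\ge2^jx_u$, Cauchy–Schwarz and (5) give
$$F_v(x^*)-\underline F(x^*)\le\frac{2\lambda e_{k-1}}L\sum_u\frac{x^*_u}{\sqrt{2^jx_u}}\le\frac{2\lambda e_{k-1}\sqrt{LK}}{L\sqrt{2^j}}=\eta_{j+1}.$$
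Thus $V_v-\eta_{j+1}\le\underline F(x^*)\le\max\underline F\le V_v$, which proves both claims for $j+1$. The returned index $J$ satisfies $2^J>\tau/2$. ∎

The next lemma shows that the randomly chosen links can all receive their extra rounds without leaving the near-optimal set.

**Lemma 4.** *Value aborts with probability at most $(K+3)^2e^{2\nu-\Lambda}$, where $\nu=1+\log_2K$.*

*Proof.* Condition on $\mathcal X=\{y\in\mathcal P:\alpha^\top y\ge\alpha_0,\ \beta^\top y\ge\beta_0\}$. For $t\in\mathbb R\times\mathbb R_+^2$, put $p_u=t_1+t_2\alpha_u+t_3\beta_u$. By separation, a vector $\zeta\in[0,1]^K$ lies below some point of $\mathcal X$ if and only if, for every such $t$,
$$\sum_u[-p_u]_+\zeta_u\le\sum_u[p_u]_+-t_1L-t_2\alpha_0-t_3\beta_0.$$
The $K$ planes $p_u=0$ and the three coordinate planes cut the domain of $t$ into pointed cones. On each cone the inequality is linear in $t$. It therefore suffices to check the extreme rays, of which there are at most $(K+3)^2$.

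Each ray gives an inequality $f^\top\zeta\le f_0$ with $f\ge0$, and every point of $\mathcal X$ satisfies it. We have $z_u\le\bar y_u$ and $\mathbb Ez_u\le\nu\varphi_kx_u$. Hence $f_uz_u\le f_0$ and $\mathbb Ef^\top z\le\nu f_0$. If $f_0=0$, the inequality holds surely for $z/\Lambda$. Otherwise, independence and the bound $e^s\le1+2s$ on $[0,1]$ give $\Pr(f^\top z>\Lambda f_0)\le e^{2\nu-\Lambda}$. A union bound completes the proof. ∎

**Lemma 5.** *With probability at least $1-1/T$, a call to Play or Value does not abort, and all probe outputs that it uses are accurate.*

*Proof.* We first analyse the output of Value$(v,m)$, writing $\varphi=\varphi_k$. The law of a probe's output depends only on its link and length, and different probes in step 4 use disjoint samples. So after step 1 we may generate the outputs for *all* $r\le R_u$, and only then draw the $r_u$. Condition on these outputs and on step 1. Suppose that all the probes involved are accurate, so that $x^*\in\mathcal X$.

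Put $\kappa=4\lambda e_{k-1}\sqrt{\Lambda/m}$ and $\sigma=\sqrt2\,\kappa S$. For $\theta\in[0,\lambda]$ and $x_u>0$, accuracy gives
$$0\le(w_u+\theta a_u)-(\underline w_{u,r}+\theta\underline a_{u,r})\le\kappa/\sqrt{s_{u,r}}. \tag{9}$$

*Bias.* By the definition of $R_u$, either $2s_{u,R_u}>\bar y_u\ge x_u^*$ or $2s_{u,R_u}>\varphi Kx_u^2$. Using (4), (5) and $\sum_u\sqrt{x^*_u}\le2L$, we obtain
$$\frac\kappa L\sum_u\frac{x_u^*}{\sqrt{s_{u,R_u}}}\le\frac{\sqrt2\kappa}L\Big(2L+\frac K{\sqrt{\varphi K}}\Big)\le3\sigma. \tag{10}$$

*Fluctuation.* Let $Z(\theta,q)=L^{-1}\sum_ux_u^*(\hat Y_u-Y_{u,R_u})$. Then $Z=\sum_{1\le r\le\log_2K}Z_r$, where
$$Z_r=\frac1L\sum_{u:\,R_u\ge r}x_u^*\big(2^r\mathbf 1\{r_u\ge r\}-1\big)(Y_{u,r}-Y_{u,r-1}).$$
The summands of $Z_r$ are independent and have mean zero. By (9),
$$0\le Y_{u,r}-Y_{u,r-1}\le\kappa\sqrt{2/(\varphi x_u2^r)}.$$
Since $2^r\le Kx_u$, each summand has absolute value at most $\kappa\sqrt{2K/(\varphi L^2)}\le\sigma$. By (4) and (5),
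$$\operatorname{Var}Z_r\le\frac{2\kappa^2}{\varphi L^2}\sum_u\frac{x_u^*}{x_u}\le\sigma^2.$$
Bernstein's inequality gives $\Pr(|Z_r|>\Lambda\sigma)\le2e^{-\Lambda}$ at each $(\theta,q)$. The function $Z$ is $4K$-Lipschitz in each argument, and $\sigma\ge\lambda/\sqrt T$. A union bound over a grid of $O(K^2T)$ points therefore gives
$$\sup|Z|\le(\Lambda\log_2K+1)\sigma, \tag{11}$$
except with probability $O(K^3Te^{-\Lambda})$.

*Lower estimate.* We have $\hat Y_u\ge0$, so $\hat Y_u\ge x_u^*\hat Y_u$. By (9) and (10), the expression minimized in (6) is at least
$$\frac{w^\top x^*+\theta(a^\top x^*-h_v)}L-3\sigma+Z(\theta,q).$$
Hence $\hat V\ge V_v-3\sigma-\sup|Z|$.

*Upper estimate.* Note that $F_v(x)=\min_{0\le\theta\le\lambda}((w+\theta a)^\top x-\theta h_v)/L$. By Lemma 2 and the minimax theorem, this game has a saddle point $(x^*,\theta^*)$ of value $V_v$. Let $q^*\in[0,2\lambda]$ be the $L$-th largest entry of $w+\theta^*a$. Entries above $q^*$ have $x_u^*=1$, and entries below $q^*$ have $x_u^*=0$.

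At $(\theta^*,q^*)$, inequality (9) thus gives $\hat Y_u=0$ whenever $x_u^*<1$. It also gives $Y_{u,R_u}\le w_u+\theta^*a_u-q^*$ whenever $x^*_u>0$. Hence $\hat V\le V_v+\sup|Z|$.

On the event (11), the two estimates yield
$$|\hat V-V_v|\le\Lambda^2\sigma\le\frac8{\sqrt\Lambda}\cdot\frac{\lambda e_k}{\sqrt{m+1}}\le\frac{\lambda\varepsilon}4 .$$

*Induction.* By Hoeffding's inequality, each sample mean in Probe is within $\varepsilon/4$ of its expectation, except with probability $2e^{-\Lambda^2/16}$. If $|\hat a-a_u|\le\varepsilon/4$ and $|\hat V-V_u|\le\lambda\varepsilon/4$, then the probe is accurate.

Let $\delta_k$ be the largest probability that a probe of height $k$ is inaccurate. The argument above involves at most $K\Lambda$ probes of height $k-1$. For large $c_d$, all its other failure events, including an abort, have total probability at most $e^{-\Lambda/2}$. Thus $\delta_0\le e^{-\Lambda/2}$, and
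$$\delta_k\le K\Lambda\delta_{k-1}+e^{-\Lambda/2}\le(2K\Lambda)^ke^{-\Lambda/2}\le1/T.$$
The same union bound proves the lemma. ∎

*Proof of Theorem 1.* We show by induction on the height $k$ that a call of length $m$ has
$$\mathbb E\ell\lesssim\lambda\Lambda^{3k}D_k\sqrt m\ \text{ for Probe},\qquad \mathbb E\ell\lesssim\lambda\Lambda^{3k}C_k\sqrt m\ \text{ for Play}. \tag{12}$$
At leaves the loss is zero. For $k\ge1$, the loss of Probe is that of Value. We measure losses in units of $\lambda\Lambda^{3k-2}$. The failure event of Lemma 5 contributes $\lesssim1$.

By (8) and Lemma 3, stage $j$ of Explore has local loss $\lesssim S^{k-1}\sqrt{A2^j}$. By induction, its children contribute
$$\lesssim\frac{D_{k-1}}L\sum_u\sqrt{m_u}\le D_{k-1}\sqrt{A2^j}.$$
Now sum over $j$, use $S^{k-1}\le D_{k-1}$, and add the local loss of the final stage. With exploration parameter $\tau\le m$, the total is
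$$\lesssim D_{k-1}\sqrt{A\tau}+S^{k-1}m\sqrt{A/\tau}. \tag{13}$$
It remains to add the losses of the children in the final stage.

For Play, both terms of (13) equal $C_k\sqrt m$. The final stage shows at most $4L$ distinct children, so $L^{-1}\sum_u\sqrt{m_u}\le2\sqrt m$. These children contribute $\lesssim C_{k-1}\sqrt m\le C_k\sqrt m$.

For Value, (4) shows that both terms of (13) are $\lesssim D_{k-1}\sqrt{A\varphi_km}=D_k\sqrt m$. If $\varphi_km<A$, then $m\le\sqrt{Am/\varphi_k}\le D_k\sqrt m$, and the range bound in Lemma 2 already suffices.

So assume that $\varphi_km\ge A$. In the final stage each child runs at most $\Lambda$ probes, whose expected losses total $\lesssim D_{k-1}\sqrt{m_u}$ in our units. All but $4L$ children have $y_u=z_u/\Lambda$, and $\mathbb Ez_u/\Lambda\le\varphi_kx_u$. Therefore
$$\frac1L\,\mathbb E\sum_u\sqrt{m_u}\le2\sqrt m+\sqrt{A\varphi_km}+A\le4\sqrt{A\varphi_km},$$
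where we used $A\varphi_k\ge1$. The children thus contribute $\lesssim D_k\sqrt m$.

This proves (12). Applying it to Play$(o,T)$ and using Lemmas 1 and 2 gives the theorem. ∎

### C. Lower Bound Analysis

**Theorem 2.** *Let $K\ge2L$ and $T\ge16(K/L)^{2d-1}$, and let all thresholds be at most $L/8$. For every algorithm there is an instance with Bernoulli samples and all CTRs at least $1/4$ on which $\mathrm{Reg}(T)\gtrsim\Phi\sqrt T$.*

On these instances every layout meets every threshold with margin $1/8$. The bound therefore holds regardless of the violation allowed, and it includes the case without thresholds.

An *experiment* on a link or page shows it for a bounded, adaptively chosen number of rounds and chooses the layouts beneath it. Its transcript consists of its random seed and its samples. A prior $\mu$ on the parameters gives a law $P_\mu$ on transcripts. A *cost* is a nondecreasing function of the numbers of times the links have been shown, and it is zero initially.

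Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. The Hellinger distance $H$ is a metric. Its square is convex, does not increase under processing, and is at most the KL and $\chi^2$ divergences. Since $q\le2p+2(\sqrt p-\sqrt q)^2$,
$$\mathbb E_Qf\le2\mathbb E_Pf+2MH^2(P,Q)\qquad\text{if }0\le f\le M. \tag{14}$$

**Lemma 6.** *Let $c$ be a cost. If $H^2(P_\mu,P_{\mu'})\lesssim\mathbb E_{\mu'}c$ for every experiment, then for every experiment*
$$H^2(P_\mu,P_{\mu'})+\mathbb E_{\mu'}\min\{c,1\}\lesssim\mathbb E_\mu\min\{c,1\}.$$

*Proof.* Rescale $c$ so that the hypothesis holds with constant $1$, and put $f=\min\{c,1/4\}$. Interrupt the experiment just before any round that would raise its cost above $1/4$. The shortened transcript determines $f$, and its cost is at most $f$. If $H_*$ is the distance between the shortened laws, (14) gives
$$H_*^2\le\mathbb E_{\mu'}f\le2\mathbb E_\mu f+H_*^2/2.$$
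So $H_*^2$ and $\mathbb E_{\mu'}f$ are both at most $4\mathbb E_\mu f$. The full $H^2$ is at most $H_*^2$ plus the two probabilities of interruption. Each of these is at most four times the corresponding expectation of $f$. ∎

In each round in which it is shown, a link $u$ of height $k$ earns $a_uL^{-k}$ times the compound revenue of the layout rooted at $u$. This is at most $w_u$, since every layout is feasible. Given a target $w^*$, the *deficit* $\Delta_u$ is the sum over these rounds of $w^*$ minus the earnings. The deficit of the parent page is $\Delta=L^{-1}\sum_u\Delta_u$.

An **$(\epsilon,\gamma)$-pair** of height $k$ consists of two priors $\mu_0,\mu_1$ on a link of height $k$ and its subtree, a target $w^*\ge2^{-k-1}$, and a cost $c\le1$. We require $\epsilon\le1/4$, $\gamma\ge4$, and the following properties.

- **(P1)** Almost surely, $w_u=w^*$ under $\mu_1$, and $w^*-w_u\gtrsim\epsilon$ under $\mu_0$.
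- **(P2)** Every experiment has $H^2(P_0,P_1)\lesssim\mathbb E_0c$.
- **(P3)** Every experiment has $\gamma\,\mathbb E_0c\lesssim\mathbb E_0\Delta_u$.

Thus distinguishing the priors requires a deficit of order $\gamma$. By (14) and (P2), we also have
$$\mathbb E_1c\lesssim\mathbb E_0c. \tag{15}$$

We build pages from *good* links drawn from $\mu_1$ and *bad* links drawn from $\mu_0$, independently given their types. We write $c_u$ for the cost of link $u$. Unused positions hold *empty* links, whose subtrees have all CTRs equal to $1$ and all revenues equal to $0$.

If the other parameters of a page are independent of the subtree of $u$, then an experiment on the page is also an experiment on $u$: put those parameters and their samples into the seed. So (P2), (P3) and (15) apply to one link at a time.

**Lemma 7.** *Given an $(\epsilon,\gamma)$-pair of height $k-1$, put $N=A\gamma/\epsilon$. There is a prior on pages of height $k$ with value $w^*$ such that every experiment, of random length $\tau$, has*
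$$\mathbb E\Delta\gtrsim\epsilon\,\mathbb E\min\{\tau,N\}.$$

*Proof.* Form $L$ groups of $B=\lfloor A\rfloor\ge2$ links. Independently in each group $g$, make one uniformly chosen link $u(g)$ good and the others bad. The value is $w^*$. Each round has nonnegative deficit, so we may truncate the experiment and assume that $\tau\le\lceil N\rceil\le2N$.

Let $N_u$ count the rounds in which $u$ is the only shown link of its group. If a round shows $j$ links that are not good, then it omits $j$ good links. At most $2j$ groups then show a set other than $\{u(g)\}$. By (P1),
$$\sum_g(\tau-N_{u(g)})\lesssim L\Delta/\epsilon. \tag{16}$$

Fix a group $g$, and let $P_u$ be the transcript law given $u(g)=u$. For $u\ne u'$, compare both $P_u$ and $P_{u'}$ with the law in which both links are good. The triangle inequality, (P2) and (P3) give
$$H^2(P_u,P_{u'})\lesssim(\mathbb E_u\Delta_{u'}+\mathbb E_{u'}\Delta_u)/\gamma.$$
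Since $N_u\le\tau-N_{u'}$, inequality (14) gives
$$\mathbb E_uN_u\le2\,\mathbb E_{u'}(\tau-N_{u'})+4NH^2(P_u,P_{u'}).$$
Average over ordered pairs $u\neq u'$, and use $N/((B-1)\gamma)\le3/\epsilon$. This yields
$$\mathbb E\tau\lesssim\mathbb E(\tau-N_{u(g)})+\frac1\epsilon\,\mathbb E\sum_{u\in g}\Delta_u.$$
Summing over $g$ and applying (16) proves the lemma. ∎

The next two lemmas produce the two terms of the maximum in (3). The first hides a link's type in its CTR.

**Lemma 8.** *For $0<\epsilon\le1/4$ there is an $(\epsilon,1/\epsilon)$-pair of height $0$. An $(\epsilon,\gamma)$-pair of height $k-1$ yields a $(\sqrt{\epsilon/(A\gamma)},\,A\gamma)$-pair of height $k$.*

*Proof.* Give the new link CTR $1/2$ under $\mu_1$ and $1/2-\delta$ under $\mu_0$, where $\delta\le1/4$. Use the same prior beneath it in both cases. If the link is shown $\tau$ times, the chain rule for KL divergence gives $H^2(P_0,P_1)\lesssim\delta^2\mathbb E_1\tau$. Lemma 6 then gives (P2) with $c=\min\{\delta^2\tau,1\}$.

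At height $0$, take $\delta=\epsilon$, revenue $1$ and target $1/2$. Under $\mu_0$ the deficit is $\epsilon\tau\ge c/\epsilon$.

At height $k$, use the page of Lemma 7, take $\delta=N^{-1/2}\le1/4$, and halve the target. Then (P1) holds. Since the CTR is at most $1/2$, the link's deficit is at least half the page's deficit. Its expectation is therefore $\gtrsim\epsilon N\,\mathbb E_0c=A\gamma\,\mathbb E_0c$. ∎

The second construction hides the type in the number of good children.

**Lemma 9.** *An $(\epsilon,\gamma)$-pair of height $k-1$ yields an $(\epsilon/\sqrt L,\,A\gamma)$-pair of height $k$.*

*Proof.* Give the new link CTR $1$ and keep the target. On its page form $2L$ groups of $B=\lfloor A/2\rfloor\ge A/4$ links. Each group has a sign $\xi_g$. If $\xi_g=1$, one uniformly chosen link of the group is good and the rest are bad. If $\xi_g=-1$, all are bad.

Let $\bar\mu$ be the prior with independent uniform signs, with transcript law $\bar P$ and expectation $\bar{\mathbb E}$. Put
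$$X=L^{-1/2}\sum_g\xi_g,\qquad\psi_1=[X]_+,\qquad\psi_0=[-X-1]_+.$$
The variable $X$ is symmetric, with $\bar{\mathbb E}X^2=2$ and $\bar{\mathbb E}X^4\le12$. The Paley–Zygmund inequality gives $\Pr(X^2\ge3/2)\ge1/48$, so $\bar{\mathbb E}\psi_i\gtrsim1$ for $i=0,1$. Let the new prior $i$ have density $\psi_i/\bar{\mathbb E}\psi_i$ with respect to $\bar\mu$. From now on, $P_i$ and $\mathbb E_i$ refer to the new priors. The new cost is
$$c=\frac1{2LB}\sum_uc_u,$$
where $u$ ranges over the links in the groups.

*(P1).* Under prior $1$, at least $L$ links are good, so the value is $w^*$. Under prior $0$, fewer than $L-\sqrt L/2$ links are good, so the value falls short by $\gtrsim\epsilon/\sqrt L$.

*(P2).* Let $y_g$ be the posterior mean of $\xi_g$ under $\bar\mu$. Let $p_\pm$ be the transcript densities given $\xi_g=\pm1$. Convexity of $H^2$ and (P2) for the children give
$$\bar{\mathbb E}y_g^2=\frac12\int\frac{(p_+-p_-)^2}{p_++p_-}\le H^2(p_+,p_-)\lesssim\frac1B\sum_{u\in g}\bar{\mathbb E}[c_u\mid\xi_g=-1]\le\frac2B\sum_{u\in g}\bar{\mathbb E}c_u.$$

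Now reveal the samples one at a time. The likelihood factorizes over groups. So under $\bar\mu$ the signs stay independent given the transcript, and each sample changes at most one $y_g$. The posterior mean of $\psi_i$ is $\Psi_i(y)$, where $\Psi_i$ is the multilinear extension of $\psi_i$. Every partial derivative of $\Psi_i$ is at most $L^{-1/2}$ in absolute value on $[-1,1]^{2L}$. Orthogonality of martingale increments therefore gives
$$\operatorname{Var}_{\bar P}\Psi_i(y)\le\frac1L\sum_g\bar{\mathbb E}y_g^2\lesssim\bar{\mathbb E}c.$$
Since $dP_i/d\bar P=\Psi_i(y)/\bar{\mathbb E}\psi_i$, the $\chi^2$ bound yields $H^2(P_i,\bar P)\lesssim\bar{\mathbb E}c$ for both $i$ and every experiment. Lemma 6 gives $\bar{\mathbb E}c\lesssim\mathbb E_0c$. The triangle inequality now proves (P2).

*(P3).* Let $\Gamma$ be a possible set of good links, and let $u\in\Gamma$. Under prior $0$, the set $\Gamma\setminus\{u\}$ is at least as likely as $\Gamma$, because $\psi_0$ is nonincreasing in each sign. By (15), the expected value of $c_u$ given $\Gamma$ is $\lesssim$ its expected value given $\Gamma\setminus\{u\}$. Summing over $\Gamma$ and using (P3) for the child gives
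$$\mathbb E_0c_u\lesssim\mathbb E_0[c_u\mathbf 1\{u\text{ is bad}\}]\lesssim\mathbb E_0\Delta_u/\gamma.$$
Hence the new link has expected deficit $\gtrsim\gamma L^{-1}\sum_u\mathbb E_0c_u\gtrsim A\gamma\,\mathbb E_0c$. ∎

*Proof of Theorem 2.* Start from an $(\epsilon_0,1/\epsilon_0)$-pair of height $0$. Lemmas 8 and 9 both multiply $\gamma$ by $A$. They change the product $\epsilon\gamma$ to $\sqrt{A\epsilon\gamma}$ and to $A\epsilon\gamma/\sqrt L$, respectively. Choosing the larger at each height gives a pair of height $d-1$ with
$$\epsilon\gamma=G_{d-1},\qquad\gamma=A^{d-1}/\epsilon_0.$$
Build the homepage by Lemma 7, so that $N=A^{2d-1}/(G_{d-1}\epsilon_0^2)$. Since $T\ge16A^{2d-1}$, we can choose $\epsilon_0\le1/4$ with $N=T$. Then $\epsilon^2T=AG_{d-1}$, and the regret averaged over the prior is
$$L^d\,\mathbb E\Delta\gtrsim L^d\epsilon T=L^d\sqrt{AG_{d-1}T}=\Phi\sqrt T.$$
Some instance has regret at least this average. ∎

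## IV. Comparison of Rates

Term $i+1$ of (1) is at least term $i$ exactly when
$$L\ge K^{(2^{i+1}-2)/(3\cdot2^i-2)}.$$
These exponents are $1/2,\ 3/5,\ 7/11,\dots$, and they increase to $2/3$. Each further level thus adds one regime. The table gives the coefficients of $\sqrt T$, without logarithms.

| Levels $n$ | Range of $L$ | Lower bound from [4] | Minimax rate $\Phi$ | Upper bound from [3] |
|---|---|---|---|---|
| 2 | all | $\sqrt{KL}$ | $\sqrt{KL}$ | $\sqrt{KL}$ |
| 3 | $L\le K^{1/2}$ | $K^{1/2}L^{3/2}$ | $KL^{3/4}$ | $KL$ |
| 3 | $L\ge K^{1/2}$ | $K^{1/2}L^{3/2}$ | $K^{3/4}L^{5/4}$ | $KL$ |
| 4 | $L\le K^{1/2}$ | $K^{1/2}L^{5/2}$ | $K^{3/2}L$ | $(KL)^{3/2}$ |
| 4 | $K^{1/2}\le L\le K^{3/5}$ | $K^{1/2}L^{5/2}$ | $K^{5/4}L^{3/2}$ | $(KL)^{3/2}$ |
| 4 | $L\ge K^{3/5}$ | $K^{1/2}L^{5/2}$ | $K^{7/8}L^{17/8}$ | $(KL)^{3/2}$ |

If term $i$ attains the maximum in (1), then
$$\frac{(KL)^{d/2}}\Phi=A^{i/2-1+2^{-i}}L^{(d-i)/4}\ge\min\{L,K/L\}^{(d-1)/4}.$$
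The gain is therefore polynomial in $K$ whenever $d\ge2$ and $L=K^\alpha$ with $0<\alpha<1$. This comparison concerns orders of growth, and we report no experiments.

## V. Related Work

The model and its nested extension come from [1], which proves $O(T^{2/3})$ regret and $O(T^{5/6})$ violation for one page with non-stationary revenues. Chen et al. [2] obtain $\tilde O(\sqrt T)$ for both under stationarity. The bound of Kveton et al. [3] is tight for the worst action set of given dimensions. Our theorems determine the rate for the particular structure that a website creates.

Several bandit models use a tree but play a single path [6]–[8]. This corresponds to $L=1$, where (1) reduces to $K^{d/2}$. The closest model with tree-shaped play is the branching reinforcement learning of Du and Chen [5]. Their upper bounds assume trigger probabilities of at most $1/L$, and they show that regret can grow exponentially with depth without this assumption. Their feedback arrives only along triggered branches. We allow arbitrary CTRs and use the feedback of [1].

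Kong, Valiant and Brunskill [9] showed, for linear contextual bandits, that an optimal value can be much cheaper to estimate than a good policy. Subsampling is also used to compare groups of arms [10] and to plan in trees [11]. These works count samples, whereas our rate depends on the revenue lost while the samples are collected.

Several of our tools are borrowed. Explore is a form of policy elimination [12], and Stage is McNaughton's scheduling rule [13]. Estimator (6) combines the variational formula for tail averages [14] with randomized multilevel Monte Carlo [15]. Multilevel estimation of such averages appears in [16]. Lemma 9 is related in spirit to distributed data-processing inequalities [17] and to composition with gap majority [18]. To our knowledge, the rate (1) and the two matching recursions are new.

## VI. Conclusion

We determined the minimax regret of nested links selection, up to logarithmic factors, for every fixed depth, all $K\ge2L$, and large $T$. The rate is governed by the revenue that a page loses while its optimal value is being estimated. The upper bound assumes stationary, independent feedback on every shown link and a known margin for positive thresholds. It does not cover the non-stationary revenues of [1], and we do not claim that the violation bound or the logarithmic factors are optimal.
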